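# Mutual Support with a Bearing-Only Sensor: A Sharp Speed Threshold for the Sensor-Attacker Team

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surve, Bopardikar, Von Moll, Weintraub and Casbeer studied a planar game in which a slow sensor must keep a target in range until a fast attacker reaches it. Their target holds its heading, and their sensor reports position and velocity. We determine how far their capture conditions extend when the target maneuvers freely and the sensor reports only a noiseless bearing. Let $v^S<v^T<v^A$ be the maximum speeds of the sensor, target and attacker, and let $\kappa=(v^T-v^S)/(v^A-v^T)$.

First, suppose that only an upper bound on the initial range is known. If $v^T\le (v^S+v^A)/2$, the team wins exactly when their Apollonius circle test holds at both ends of the segment of possible starting points. For every larger $v^T$, we construct an example in which the test is insufficient. The sensing radius never has to grow by more than the factor $(3v^A+v^S)/(v^A+v^S)$, and the example attains this factor whenever $\kappa$ is at least as large as it.

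Second, suppose that the initial position is known. Then their explicit speed bound remains valid for all configurations if and only if $v^T\le (v^S+v^A)/2$. Above this threshold, the radius it prescribes can be too small by a factor of order $\kappa$, and this order is tight.

## I. Introduction

Suppose that a slow UAV follows a fleeing vehicle with a camera and guides an interceptor that has no sensor of its own. The camera gives the direction of the vehicle but not its distance, so the interceptor must clear a whole segment of the line of sight. It can start at the near end, and give a distant vehicle time to run. Or it can start at the far end, and risk that a nearby vehicle slips past the UAV. When does this dilemma change the winner? How much additional sensing radius compensates for it? This paper studies these questions in the Sensor-Attacker-Target game of Surve et al. [1].

### A. Related Work

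The authors of [1] considered a *passive* target, which keeps a constant heading, and a sensor that measures its position and velocity. They showed that capture is guaranteed exactly when the Apollonius circle lies inside a Cartesian oval called the sensable region [1, Lemma 2]. They also gave an explicit target speed below which capture is guaranteed [1, Theorem 2]. Their motivating system is beam-rider guidance, in which the attacker is given only a direction. The underlying surveillance problem was solved in [2], and a target that changes heading at fixed intervals was considered in [3]. Confinement of a maneuvering evader to its dominance region was studied in [4], [5]. Recently, the authors of [6] found the escape time of a maneuvering evader from two slower sensors. All of these works assume that the evader's position is measured.

Pursuers that carry their own bearing sensor were studied in [7], [8], and a range-only counterpart in [9]. In our problem the bearing is taken from a different, slower vehicle. A sensor maneuver makes the range of a constant-velocity target observable [10], but this fails for a maneuvering target. Playing against the worst state consistent with the measurements is the idea of min-max certainty equivalence [11]. Theorems 1 and 2 identify the speeds at which it costs nothing here.

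We use three classical devices: parallel pursuit [12], the lion's radial strategy [13], and motion along a prescribed line of sight, as in motion camouflage [14].

### B. Contributions

Throughout, the target maneuvers freely, bearings are noiseless, and capture means coincidence.

1. **Exact solution up to the mean speed.** If $v^T\le(v^S+v^A)/2$ and only an upper bound on the initial range is known, we solve the game of kind for every configuration (Theorem 1).
2. **The cost of missing range.** In the same setting, the test of [1] is insufficient at every higher speed. The worst-case loss in sensing radius lies between $\min\{\kappa,\Gamma^\star\}$ and $\Gamma^\star=(3v^A+v^S)/(v^A+v^S)$ (Theorem 2).
3. **The limit of the speed bound.** With a known initial position, the speed bound of [1] survives exactly up to the mean speed (Theorem 3). Beyond it, the worst-case loss has order $\kappa$ (Theorem 4).

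**Organization of this paper:** Section II formulates the game, and Section III develops the strategies. Section IV contains the main results, Section V evaluates them on examples, and Section VI concludes.

## II. Problem Formulation

A sensor $S$, an attacker $A$ and a target $T$ move in the plane, which we identify with $\mathbb C$ when convenient.

**Notation:** Subscripts on positions denote time. We normalize $v^A=1$ and write $v=v^T$, $s=v^S$ and $\nu=s/v$. Then
$$\kappa=\frac{v-s}{1-v},\qquad 1+\kappa=\frac{1-s}{1-v},$$
and $\kappa\le1$ means $v^T\le(v^S+v^A)/2$. The *range* is $r_t=|T_t-S_t|$. The *bearing* is $e_t=(T_t-S_t)/r_t$, with $e_t=0$ if $r_t=0$. The *beam* is the set $\{S_t+me_t:m\ge0\}$.

**Assumption 1 (Agent Speeds).** We have $0<s<v<1$. The paths of $S$, $T$ and $A$ are arbitrary Lipschitz paths with speeds at most $s$, $v$ and $1$.

**Assumption 2 (Information Pattern).** The team knows a set $I$ containing $T_0$ and observes only the bearing. Formally, a *strategy* assigns team paths $(S,A)$ to every target path $T$ starting in $I$. If another such path $X$ has the same bearings from $S$ as $T$ on $[0,t]$, then the responses to $X$ and $T$ agree on $[0,t]$. As in [1], the target knows the strategy.

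A strategy *wins with radius $R$* if every target path starting in $I$ has a time $t_f$ with $A_{t_f}=T_{t_f}$ and $r_t<R$ on $[0,t_f]$. Let $R^B(I)$ be the infimum of the radii with which some strategy wins.

We consider two initial sets. The segment $I=[S_0,F_0]$ represents a bearing together with an upper bound on the range. The point $I=\{F_0\}$ represents a known position. In both cases we write
$$F_0-S_0=\rho u,\quad \rho>0,\quad |u|=1,\qquad d=|F_0-A_0|,\qquad \beta=|S_0-A_0|.$$

To state the conditions of [1], consider a target at $X$ and put $z=X-S_0$ and $a=X-A_0$. The point $X+p$ is on the Apollonius circle when $|p|=v|a+p|$. It is in the interior of the sensable region when $|z+p|<R+\nu|p|$. The containment test of [1] therefore reads $R>V(z,a)$, where
$$V(z,a)=\max\{\,|z+p|-\nu|p| \;:\; |p|=v|a+p|\,\}.$$
Our benchmark is the radius this test requires at the worst starting point,
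$$R^P(I)=\sup_{X\in I}V(X-S_0,\,X-A_0).$$
For a target at $F_0$, the speed bound of [1] is $v<(R-\rho+ds)/(R-\rho+d)$, with $R>\rho$. It rearranges to
$$R>W:=\rho+\kappa d. \tag{1}$$

## III. Agent Strategies and Their Properties

### A. Strategy for $T$

Every escape constructed below ends with a straight run.

**Lemma 1 (Straight Runs).**

1. For all $z$ and $a$, we have $\max\{|z|,|z+\kappa a|\}\le V(z,a)\le|z|+\kappa|a|$.
2. If a strategy wins with radius $R$, and a target path $X$ is not captured before time $t$, then $R>V(X_t-S_t,X_t-A_t)$. In particular, $R^B(I)\ge R^P(I)$.

*Proof.* For each unit vector $w$ there is a unique $\tau\ge0$ with $\tau=|a+v\tau w|$. The points $p=v\tau w$ form the circle in the definition of $V$. They satisfy $\langle a,w\rangle\le(1-v)\tau\le|a|$ and
$$\langle z,w\rangle+(v-s)\tau\le|z+p|-\nu|p|\le|z|+(v-s)\tau.$$
Maximizing over $w$ gives part 1.

For part 2, let the target continue from $X_t$ at full speed in a maximizing direction. The attacker cannot reach it in less than time $\tau$. At that time the range is at least $|z+p|-s\tau=V$. ∎

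### B. Strategies for $S$

The sensor is in *pure pursuit* if, almost everywhere, $|\dot S|\le s$ and $\dot S=se$ whenever $e\ne0$.

**Lemma 2 (Pure Pursuit).** Pure pursuit defines a unique sensor path and complies with Assumption 2. Under it, every path $X$ of speed at most $v$ that stays on the beam satisfies $\frac{d}{dt}|X-S|\le v-s$ almost everywhere.

*Proof.* The rule is a bounded, upper semicontinuous differential inclusion with compact convex values, so it has a solution [15]. Its right-hand side is minus the subdifferential of the convex function $S\mapsto s|S-T_t|$. Hence the distance between two solutions cannot increase, which gives uniqueness. If another target path has the same bearings from $S$, then $S$ solves its inclusion too.

Finally, the derivative of $|X-S|$ is $\langle\dot X,e\rangle-s$ where $X\ne S$, and it vanishes almost everywhere on the set where $X=S$. ∎

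The second sensor strategy copies a displacement $p$ as $qp$, for a fixed complex number $q$. The next lemma selects $q$.

**Lemma 3 (Choice of Multiplier).** For all $z$ and $a\neq0$, there is $q\in\mathbb C$ with $|q|\le\nu$ such that
$$|z+(1-q)p|\le V(z,a)\qquad\text{whenever } |p|\le v|a+p|.$$

*Proof.* These points $p$ form a disc with center $c=v^2a/(1-v^2)$ and radius $L=v|a|/(1-v^2)>|c|$. By convexity it suffices to treat its boundary circle. For $p$ on that circle, put $f_p(q)=|z+p-qp|$, and let
$$g(q)=\max_p f_p(q)=|z+(1-q)c|+L|1-q|.$$
Choose $q$ to minimize $g$ over $|q|\le\nu$. Then $g(q)>0$. Each *active* function $f_p$, meaning one that attains the maximum, has gradient $-\bar p\,(z+(1-q)p)/g(q)$ at $q$.

If $z+(1-q)c\ne0$, only one function is active. Otherwise all are active, and their gradients are a fixed nonzero multiple of
$$\bar p\,(p-c)=L^2+\bar c\,(p-c).$$
These points form a circle with the origin outside it. In both cases, every point in the convex hull of the active gradients is a positive multiple of one active gradient.

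That convex hull is the subdifferential of $g$ at $q$ [16]. The first-order optimality condition for $g$ therefore also holds for one active $f_p$. Since $f_p$ is convex, $q$ minimizes it, and
$$g(q)=\min_{|q'|\le\nu}f_p(q')=\max\{0,\,|z+p|-\nu|p|\}\le V(z,a).\qquad∎$$

### C. Strategies for $A$

The attacker can clear the beam from either end. Starting at the sensor works at all speeds.

**Lemma 4 (Outward Sweep).** Suppose that the range is at most $\rho'$ and $|A-S|=\beta'$. With the sensor in pure pursuit, the attacker can capture within time $(\rho'+\beta')/(1-v)$. Until capture, the range is at most $(1+\kappa)\rho'+\kappa\beta'$.

*Proof.* The attacker copies the sensor's velocity and adds speed $1-s$ toward the sensor. They meet after time $t_0=\beta'/(1-s)$. The attacker then follows $A=S+me$, where $m$ starts at $0$ and
$$\dot m=\sqrt{1-\omega^2}-s,\qquad \omega=\min\{v,\ \max(m,0)\,|\dot e|\}.$$
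It stops if this path ceases to be defined or to have speed at most $1$. The rule uses only bearings, and it keeps $m\ge0$.

While $m<r$, the bearing is locally Lipschitz, so the equation is well posed. From $\dot T=(s+\dot r)e+r\dot e$ we obtain $r|\dot e|\le v$. Hence $\omega=m|\dot e|$, the attacker has speed $1$, and
$$\dot r-\dot m\le\sqrt{v^2-\omega^2}-\sqrt{1-\omega^2}\le-(1-v).$$
Capture therefore occurs by time $t_0+(\rho'+(v-s)t_0)/(1-v)=(\rho'+\beta')/(1-v)$. Lemma 2 gives the range bound. ∎

When $\kappa\le1$, the attacker can instead chase the farthest point at which the target could be.

**Lemma 5 (Inward Sweep).** Let $\kappa\le1$, and suppose that the target is known to lie on a segment $[S,F]$. The team wins with every radius $R>W':=|F-S|+\kappa|F-A|$.

*Proof.* The sensor uses pure pursuit. Fix $\eta>0$ with $W'+2\eta<R$, take a small step $h>0$, and put $t_k=kh$. The constants below depend neither on $h$ nor on the target path.

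*Step 1: The attacker's rule.* A *candidate* at time $t_k$ is a path on $[0,t_k]$ of speed at most $v$ that starts on the given segment, stays on the beam, and is at distance at least $\sqrt h$ from the attacker at $t_0,\dots,t_k$. The candidates form a compact set.

If there are none, the attacker stops. Otherwise let $Y_k$ be the candidate endpoint farthest from the sensor. If $|Y_k-S_{t_k}|\le\eta$, the attacker begins the outward sweep. If not, it flies for one step with the unit velocity $w^k$ pointing to $Y_k$.

*Step 2: Range.* For a point $X$ on the beam, define
$$U=|X-S|+\kappa|X-A|,\qquad H=|X-A|+\langle X-A,e\rangle.$$
Both are nonnegative, and neither increases when $X$ moves along the beam toward $S$. For $U$, this uses $\kappa\le1$. Let $U_k$ and $H_k$ be their values at $Y_k$ at time $t_k$.

Take a candidate $X$ ending at $Y_{k+1}$. Then $X_{t_k}\in[S_{t_k},Y_k]$. We pass from index $k$ to $k+1$ by three changes.

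- Replace $A_{t_k}$ by $A_{t_{k+1}}$. This lowers $U$ by $\kappa h$ and $H$ by $h(1+\langle w^k,e_{t_k}\rangle)$.
- Replace $Y_k$ by $X_{t_k}$. Neither quantity increases.
- Let $X$ and $S$ move through the step, with the attacker frozen at $A_{t_{k+1}}$. By Lemma 2, $\dot U\le v-s+\kappa v=\kappa$.

Thus $U_{k+1}\le U_k\le W'$.

*Step 3: Duration.* Suppose also that $|Y_{k+1}-S_{t_{k+1}}|>\eta$. Throughout the step, $|X-S|\ge\eta/2$, and so $|\dot e|\le2/\eta$. The distance from the frozen attacker to $X_t$ lies between $\sqrt h-h$ and $W'/\kappa+h$. Let $w_t$ be the unit vector in that direction, and let $\theta$ be the minimum of $|w_t-e_t|$ over the step. Then $|w_t-e_t|=\theta+O(\sqrt h)$.

Since $|e+\kappa w|^2=(1+\kappa)^2-\kappa|w-e|^2$, the third change satisfies
$$\dot U\le v|e+\kappa w|-s\le\kappa-\tfrac14v\kappa\theta^2,$$
$$\dot H=\langle\dot X,w+e\rangle+|X-A|\langle w-e,\dot e\rangle\le2v+O(\theta+\sqrt h).$$
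Moreover, $Y_k$ is at least as far along the beam as $X_{t_k}$. Hence $\langle w^k,e_{t_k}\rangle\ge\langle w_{t_k},e_{t_k}\rangle\ge1-O(\theta+\sqrt h)$. Altogether, for some constant $C$,
$$U_{k+1}-U_k\le-\tfrac14v\kappa\theta^2h,\qquad H_{k+1}-H_k\le\big(-2(1-v)+C\theta+C\sqrt h\big)h.$$
For a large constant $K$ and small $h$, the quantity $H_k+KU_k$ falls by at least $(1-v)h$ in each such step. So the attacker stops, or begins the outward sweep, within a time bounded independently of $h$.

*Step 4: Capture.* The true target remains a candidate until it is within $\sqrt h$ of the attacker at some $t_k$. Until then its range is at most $W'+h$. If it is still a candidate when the outward sweep begins, Lemma 4 captures it in bounded time, with range at most $U_k+2\eta$. In either case the attacker comes within $\sqrt h$ of the target by a fixed time, and the range up to that moment is at most $W'+2\eta$.

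The sensor path does not depend on $h$, and each attacker path is a causal function of the bearings. Take the pointwise limit of the attacker paths for $h=1/n$ along one fixed free ultrafilter. The limit has speed at most $1$ and is again a causal function of the bearings. It meets the target at the limit of the approach times, and the range bound persists. ∎

## IV. Main Results

We first show that, up to the mean speed, the containment test needs neither a passive target nor a range measurement.

**Theorem 1 (Exact Capture Condition).** Let $\kappa\le1$ and $I=[S_0,F_0]$, and put $V_0=V(F_0-S_0,F_0-A_0)$. The team wins with radius $R$ if and only if
$$R>\max\{V_0,\ \kappa\beta\}. \tag{2}$$
In particular, $R^B(I)=R^P(I)$.

**Remark 1 (Known Initial Position).** By Lemma 1, $\kappa\beta$ is the value of $V$ for a target at $S_0$. Thus (2) is the containment test at the two ends of $I$. If $\kappa\le1$ and the attacker starts inside the sensing disc, then $\kappa\beta<R$ automatically. In that case the test $R>V_0$ is also exact for $I=\{F_0\}$.

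*Proof of Theorem 1.* Necessity follows from Lemma 1. For sufficiency, we steer to a state covered by Lemma 5. That lemma applies at once if $d=0$, so assume $d>0$. Put $z=F_0-S_0$ and $a=F_0-A_0$, and take $q$ from Lemma 3.

*The strategy.* Fix a small step $h$, and let the subscript $k$ denote time $kh$. The team rests during the first step. It maintains a point $F_k$ with $T_k\in[S_k,F_k]$. At time $(k+1)h$, it takes $F_{k+1}$ to be the farthest point of the beam within distance $vh$ of $[S_k,F_k]$. It then writes, by any fixed rule,
$$F_{k+1}=S_k+\lambda_k(F_k-S_k)+p_k,\qquad 0\le\lambda_k\le1,\quad|p_k|\le vh.$$
Let $\sigma_k>0$ solve $|p_k+\sigma_ka|=h$, so that $(1-v)h/d\le\sigma_k\le2h/d$. In the next step the team moves in straight lines to
$$S_{k+2}=S_{k+1}+qp_k,\qquad A_{k+2}=A_{k+1}+p_k+\sigma_ka.$$
Both moves respect the speed limits.

*A model of the engagement.* We compare the play with a model that shrinks about the sensor by the factor $\lambda_k$ in each step. Starting from $\Lambda_0=\alpha_0=1$ and $z_0=z$, define
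$$\Lambda_{k+1}=\lambda_k\Lambda_k,\qquad\alpha_{k+1}=\lambda_k\alpha_k-\sigma_k,\qquad z_{k+1}=\lambda_kz_k+(1-q)p_k.$$
Let $N$ be the first index with $\alpha_N\le h$. It is finite, and $|\alpha_N|=O(h)$. Since $\Lambda_{N-1}\ge\alpha_{N-1}>h$,
$$\sum_{k<N}(1-\lambda_k)\le1+\ln(1/h). \tag{3}$$

Lemma 3, applied to $p_k/\sigma_k$, gives $|\sigma_kz+(1-q)p_k|\le\sigma_kV_0$. By induction,
$$|z_k-\alpha_kz|\le(\Lambda_k-\alpha_k)V_0.$$
Put $M=\max\{V_0,\beta\}$. Because $|z|\le V_0$ and $|z-a|=\beta$, it follows that
$$|z_k|\le\Lambda_kV_0+O(h)\quad(k\le N),\qquad|z_k-\alpha_ka|\le\Lambda_kM\quad(k<N). \tag{4}$$

*Comparison with the model.* The errors $E_k=F_k-S_{k+1}-z_k$ and $D_k=F_k-A_{k+1}-\alpha_ka$ vanish at $k=0$ and satisfy
$$E_{k+1}=\lambda_kE_k+(1-\lambda_k)(S_k-S_{k+1}),$$
$$D_{k+1}=D_k+(1-\lambda_k)\big(\alpha_ka-(F_k-S_k)\big).$$
The first recursion gives $|E_k|\le h$, so $|F_k-S_k-z_k|\le2h$. By (4), the range is at most $V_0+O(h)$ up to time $Nh$. The second recursion, with (3) and (4), gives
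$$|D_N|\le\sum_{k<N}(1-\lambda_k)(\Lambda_kM+2h)\le(1-\Lambda_N)M+O\big(h\ln(1/h)\big).$$
Consequently, uniformly over target paths as $h\to0$,
$$|F_N-S_N|+\kappa|F_N-A_N|\le\Lambda_NV_0+(1-\Lambda_N)\kappa M+o(1)\le\max\{V_0,\kappa\beta\}+o(1).$$
For small $h$ this is less than $R$, and Lemma 5 completes the capture. ∎

We next show that Theorem 1 extends to no higher speed. For fixed speeds, let $\Gamma$ be the supremum of $R^B(I)/R^P(I)$ over all configurations with $I=[S_0,F_0]$.

**Theorem 2 (Cost of Missing Range).** Let $\kappa>1$ and $\Gamma^\star=(3+s)/(1+s)$. Then
$$\min\{\kappa,\Gamma^\star\}\le\Gamma\le\Gamma^\star.$$
The lower bound holds for the collinear configuration
$$S_0=0,\qquad A_0=(1+\kappa)u,\qquad F_0=2\kappa u. \tag{5}$$

**Remark 2 (A Universal Constant).** We have $\Gamma=\Gamma^\star$ whenever $\kappa\ge\Gamma^\star$. Letting $s\to0$ shows that $3$ is the smallest bound on $\Gamma$ that holds for all speeds.

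*Proof of Theorem 2. Lower bound.* In (5) we have $\rho+\kappa d=\kappa\beta$. The function $X\mapsto|X-S_0|+\kappa|X-A_0|$ is convex and takes this value at both ends of $I$. Lemma 1 therefore gives $R^P=\kappa\beta$.

Fix a strategy that wins with radius $R$. Let $(S,A)$ be its response to $T_t=(\rho+vt)u$, and let $t_1$ be the first capture time. Then $t_1\ge d/(1-v)$, so
$$R>r_{t_1}\ge\rho+(v-s)t_1\ge R^P. \tag{6}$$

Suppose first that $A_t\ne S_t$ on $[0,t_1]$. For $0<\lambda<1$, the path $X=S+\lambda(T-S)$ starts in $I$, has speed at most $v$, and has the same bearings as $T$. It therefore receives the same response. For small $\lambda$, it is not captured by time $t_1$. Lemma 1 at that time gives $R>(\kappa(1-\lambda)-\lambda)r_{t_1}$. Letting $\lambda\to0$ yields $R\ge\kappa R^P$.

Suppose instead that $A_{t_0}=S_{t_0}$ for some $t_0\le t_1$. Then $t_0\ge\beta/(1+s)$ and $\rho+vt_1\le st_0+(t_1-t_0)$. By (6) and the identity $(1+\kappa)\rho=2\kappa\beta$,
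$$R>(1+\kappa)\rho+\kappa\beta\,\frac{1-s}{1+s}=\Gamma^\star R^P.$$

*Upper bound.* For an arbitrary configuration, put $z=\rho u$ and $b=S_0-A_0$. Lemma 1 at the two ends of $I$ gives
$$R^P\ge|\kappa b|,\qquad R^P\ge|(1+\kappa)z+\kappa b|. \tag{7}$$
The sensor first flies along $u$ at full speed. For $t\le\rho/(2s)$, the point of $I$ farthest from it is $F_0$, so the range is at most $\rho+(v-s)t$. Let $\tau\ge 0$ solve $|b+s\tau u|=\tau$. This is the earliest time at which the attacker can meet the sensor.

*Case 1: $\tau\le\rho/(2s)$.* They meet at time $\tau$ and apply Lemma 4. This gives
$$R^B\le(1+\kappa)\big(\rho+(v-s)\tau\big)=(1+\kappa)\rho+\kappa(1-s)\tau.$$
Write $b=\tau(w-su)$ with $|w|=1$. By (7), $R^P\ge(1+\kappa)\rho+\kappa\langle b,u\rangle$. Also,
$$|w-su|^2=(1-s)^2+s|w-u|^2\ge\tfrac14(1+s)^2|w-u|^2.$$
Hence
$$R^B-R^P\le\kappa\tau\big(1-\langle w,u\rangle\big)\le\kappa\tau|w-u|\le\frac{2\kappa\beta}{1+s}\le\frac{2R^P}{1+s},$$
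which is the required bound.

*Case 2: $\tau>t_0:=\rho/(2s)$.* Put $n=b+z/2$, so that $|n|>t_0$. Both vehicles fly toward the midpoint of $I$ until time $t_0$ and then apply Lemma 4. This gives
$$R^B\le(1+\kappa)\big(\rho+(v-s)t_0\big)+\kappa(|n|-t_0)=\big(1+\tfrac\kappa2\big)\rho+\kappa|n|.$$
The two vectors in (7) are $\kappa n-\frac\kappa2z$ and $\kappa n+(1+\frac\kappa2)z$. Averaging their squared lengths with weights that cancel the cross terms gives
$$(R^P)^2\ge\kappa^2|n|^2+\tfrac\kappa2\big(1+\tfrac\kappa2\big)\rho^2.$$
By the Cauchy–Schwarz inequality, $R^B\le\sqrt{2+2/\kappa}\;R^P\le2R^P<\Gamma^\star R^P$. ∎

Example (5) relies on an uncertain initial range. The next theorem shows that the target can create the uncertainty itself, and that the threshold stays the same. For fixed speeds, let $\Gamma_0$ be the supremum of $R^B(\{F_0\})/W$ over all configurations, with $W$ as in (1).

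**Theorem 3 (Limit of the Speed Bound).** We have $\Gamma_0=1$ if $\kappa\le1$, and $\Gamma_0>1$ if $\kappa>1$. Thus, with a known initial position, (1) guarantees capture from every configuration if and only if $v^T\le(v^S+v^A)/2$.

**Remark 3 (Both Relaxations Are Needed).** If positions are measured, pure pursuit by both vehicles shows that (1) suffices against a maneuvering target at all speeds. If the target is passive and its starting point is known, an arbitrarily short sensor zigzag reveals its velocity from bearings. Indeed, two distinct passive targets from one point can share their bearings only if the line of sight keeps a fixed direction, which the zigzag prevents. The failure therefore requires both a maneuvering target and a missing range.

*Proof of Theorem 3.* For $\kappa\le1$, Lemma 5 gives $\Gamma_0\le1$. Lemma 1 gives equality when $A_0=S_0$.

Let $\kappa>1$, and choose $\delta>0$ with $(1+\kappa)\delta<\kappa(\kappa-1)$. Take
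$$F_0=0,\qquad S_0=(-\rho,0),\qquad A_0=(-\cos\varepsilon,\ \sin\varepsilon),\qquad\rho=\frac{v+s}{1-v}+\delta.$$
Then $u=(1,0)$ and $W=\rho+\kappa$. Suppose that $\Gamma_0\le1$. For every $\varepsilon>0$, some strategy then wins with radius $R=W+\varepsilon^3$. We derive a contradiction as $\varepsilon\to0$.

*The response to a straight run.* Let $(S,A)$ be the response to $T_t=vtu$, with first capture time $t_1$. Then $(1-v)t_1\ge\cos\varepsilon$ and
$$R>\rho+(v-s)t_1+\int_0^{t_1}\big(s-\langle\dot S,u\rangle\big)\,dt. \tag{8}$$
Hence $t_1\to1/(1-v)$, and the integral tends to $0$. Since $|\dot S-su|^2\le2s(s-\langle\dot S,u\rangle)$, we also have $\int_0^{t_1}|\dot S-su|\,dt\to0$. Uniformly on $[0,t_1]$, therefore, $e_t=u+o(1)$ and $r_t=\rho+(v-s)t+o(1)$.

*A second target with the same bearings.* Let $\perp$ denote the component normal to $e$, and put $\omega=\max\{|\dot T^\perp|,|\dot S^\perp|\}\le v$. Define
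$$X=S+me,\qquad m_t=\rho-\int_0^t\big(\langle\dot S,e\rangle+v-\omega\big)\,dt'.$$
The integral of $\omega$ tends to $0$. Hence $m_t=\rho-(v+s)t+o(1)$, which is positive on $[0,t_1]$, and $X_t=-vtu+o(1)$. Also $m\le r$, because $\dot r-\dot m=\langle\dot T,e\rangle+v-\omega\ge0$.

The normal velocity of $X$ is thus a convex combination of $\dot T^\perp$ and $\dot S^\perp$. Its velocity along $e$ is $-(v-\omega)$. So $X$ has speed at most $v$, starts at $F_0$, and receives the same response as $T$ on $[0,t_1]$.

If $X$ is not captured by time $t_1$, Lemma 1 gives
$$R>\kappa(r_{t_1}-m_{t_1})-m_{t_1}=\kappa W-(1+\kappa)\delta+o(1).$$
By the choice of $\delta$, this is impossible for small $\varepsilon$. Hence $A_{t_0}=X_{t_0}=(x,y)$ for some $0<t_0\le t_1$.

*The cost of this meeting.* The attacker travels from $(x,y)$ to $(vt_1,0)$, so
$$(1-v)t_1\ge t_0-x. \tag{9}$$
Since $x=-vt_0+o(1)$, this gives $t_0\le1/(1+v)+o(1)$.

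Let $y^S$ be the sensor's second coordinate at time $t_0$. Then $y=\theta y^S$, where $\theta=1-m_{t_0}/r_{t_0}\le2v/\rho+o(1)$. Using $4sv\le(v+s)^2$, we obtain
$$\kappa s\theta^2\le v(v-s)(1-v)+o(1)\le v/4+o(1).$$

A displacement $(\xi,\zeta)$ of length at most $L$ satisfies $\xi\le L-\zeta^2/(2L)$. Apply this to the attacker and the sensor on $[0,t_0]$, and substitute in (8) and (9). The result is
$$R>\rho+\kappa\cos\varepsilon+\frac{\kappa(\sin\varepsilon-\theta y^S)^2+(y^S)^2/s}{2t_0}\ \ge\ \rho+\kappa\cos\varepsilon+\frac{\kappa\sin^2\varepsilon}{2t_0(1+\kappa s\theta^2)},$$
where the last step is the Cauchy–Schwarz inequality. Now
$$\limsup_{\varepsilon\to0}\ t_0(1+\kappa s\theta^2)\le\frac{1+v/4}{1+v}<1.$$
Hence $R\ge W+c\varepsilon^2$ for some $c>0$ and all small $\varepsilon$. This contradicts $R=W+\varepsilon^3$. ∎

The factor $3$ of Remark 2 compares $R^B$ with the worst starting point on a whole segment. Measured against a single known starting point, the loss is unbounded.

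**Theorem 4 (Unbounded Loss).** If $\kappa>1$, then $\kappa/1600\le\Gamma_0\le1+2\kappa$.

*Proof.* The upper bound follows from Lemma 4 and $\beta\le\rho+d$.

For the lower bound, take $F_0=0$, $S_0=(-1,0)$ and $A_0=(0,v-1)$. Then $W=1+v-s<2$. Fix a strategy that wins with radius $R$, and put $u_\pm=(\pm\frac45,\frac35)$. We construct two target paths $X^\pm$ on $[0,0.01]$ that start at $F_0$ and have the same bearings.

At any moment one path $X^i$ is the *leader* and moves with velocity $vu_i$. The response to it determines $S$, $A$ and $e$. The other path $X^j$, the *follower*, stays on the beam with $\langle\dot X^j,e\rangle=jv/2$, where $j=\pm1$ is its sign.

We check that the follower is admissible. Both ranges stay in $[0.98,1.02]$, so the ratio $\lambda$ of the follower's range to the leader's lies in $[0.96,1.05]$. The bearing stays within angle $0.021$ of $(1,0)$. If $n$ is $e$ rotated counterclockwise by a right angle, then
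$$\pm\langle u_\pm,e\rangle\ge0.77,\qquad0.57\le\langle u_\pm,n\rangle\le0.63.$$
The follower's normal velocity is
$$\lambda v\langle u_i,n\rangle+(1-\lambda)\langle\dot S,n\rangle\in[0.49v,\ 0.72v].$$
Its speed is therefore less than $v$, and $\langle\dot X^j,u_j\rangle\ge0.6v$. By Assumption 2, both paths receive the same response. We may thus exchange their roles at any time.

Define
$$G_\pm=\langle X^\pm-A,u_\pm\rangle+(1-v)t.$$
Both start at $g=0.6(1-v)$. The leader's value never decreases. Since $|u_++u_-|=1.2$,
$$\dot G_++\dot G_-\ge1.6v-1.2+2(1-v)>0.$$
Start with either path as leader, and exchange roles whenever the follower's value falls to $g/2$. The new follower then has value at least $3g/2$. As $G_\pm$ are $3$-Lipschitz, there are finitely many exchanges. Both values stay at least $g/2$, so
$$\langle X^\pm-A,u_\pm\rangle\ge(0.3-0.01)(1-v)>0.$$
Neither path is captured.

The two ranges separate at rate at least $0.77v+0.5v>v$. At time $0.01$, one path is therefore at distance at least $v/200$ from the attacker. This exceeds $1/400$, because $\kappa>1$ implies $v>1/2$. For that path, Lemma 1 gives both $R>|z|$ and $R>\kappa/400-|z|$. Hence $R>\kappa/800>\kappa W/1600$. ∎

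**Remark 4 (Three Dimensions).** Theorems 1 and 2 also hold in $\mathbb R^3$, since their proofs use the plane only through the multiplier $q$. Let $Q$ act as $q$ on a plane containing $z$ and $a$, and as $\nu$ on its normal. Then $\|Q\|\le\nu$ and $\|\mathrm{Id}-Q\|=|1-q|$. Hence $|z+p-Qp|\le g(q)\le V(z,a)$ on the whole Apollonius ball, with $g$ as in Lemma 3.

## V. Numerical Evaluation

An example in [1] has $S_0=(0,0)$, $A_0=(-2,1)$, $T_0=(1,0.5)$, $R=2$, $v^S=0.125$ and $v^T=0.32$. Here $\kappa\approx0.287$ and $W\approx1.990<2$. By Lemma 5, capture remains guaranteed if the target maneuvers, the sensor reports only bearings, and the target starts anywhere on $[S_0,T_0]$.

The table evaluates Theorems 1 and 2 for the same sensor speed.

| Target speed $v^T$ | $\kappa$ | Worst-case factor $\Gamma$ |
|---|---|---|
| at most $0.5625$ | at most $1$ | $1$ |
| $0.65$ | $1.5$ | between $1.5$ and $25/9$ |
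| $0.825$ | $4$ | $25/9$ |

In the last row, configuration (5) places the attacker at distance $5$ along a segment of length $8$. The containment test holds at every starting point once $R>20$. A bearing-only team needs a radius of at least $500/9\approx55.6$, and every larger radius suffices.

## VI. Conclusion

The mean of the sensor and attacker speeds is the exact limit to which the guarantees of [1] extend to a maneuvering target observed by noiseless bearings. This holds for the containment test when only an upper bound on the initial range is known, and for the speed bound when the initial position is known. Above the mean, the worst-case loss in sensing radius is less than $3$ in the first setting and of order $\kappa$ in the second.

We have not determined $\Gamma$ for $1<\kappa<\Gamma^\star$, and the constants in Theorem 4 are not optimized. Lemma 5 gives an explicit strategy for every positive capture radius, but obtains point capture through a nonconstructive limit. An explicit point-capture law and the effect of bearing noise remain open.
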